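# The exact cost of transporting a density under continuous-time dropout

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a neural ODE can carry one probability density to another when its neurons are masked at random, independently on $n$ time intervals, and its control is chosen to withstand the masking. We compute the optimal expected squared Hellinger error exactly, for every pair of densities, every sampling law and every $n$. The lower bound holds for all Lipschitz architectures and is sharp for $\tanh$ networks. The optimum is asymptotic to $\kappa D^2/n$, where $2D\le\pi$ is the Fisher–Rao distance between the densities and $\kappa$ is the odds of an empty mask. For regular densities and neurons of amplitude at most $n^\nu$, the optimal constant is a step function of $\nu$, with jumps only at $1/2,2/3,3/4,\dots$ Its values solve an extremal problem for polynomials in the mask. Under Bernoulli dropout, asymptotically optimal controls must follow the Fisher–Rao geodesic, and no control improves on the rate $n^{-1/2}$ in total variation.

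## 1. Introduction

A neural ODE transports densities along its flow, which makes it a generative model [2]. Álvarez-López and Hernández [1] studied such flows under dropout, with a new mask drawn on each time interval of length $h$. For a given regular control and a compactly supported Lipschitz density, they bounded the expected $L^1$ error by $\mathcal O(\sqrt h)$. For supervised objectives, they showed that dropout changes the optimal value by $\mathcal O(h)$. These are upper bounds, and their constants grow exponentially with the Lipschitz constant of the field.

Many controls transport the same initial density to the same target, and they need not be equally sensitive to masking. This suggests a question: **how much of the dropout error can be removed by choosing the control well, and which transport is then selected?** The control is deterministic. It may depend on the law of the masks, but it does not observe them.

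Two effects compete. Neurons whose flows do not commute can be arranged so that some compensate for the absence of others. On the other hand, every realization of the flow is invertible, so it preserves the Hellinger and total variation distances, and contraction cannot erase an earlier error. We determine the balance between these effects.

### 1.1 Contributions

1. **Exact optimal value.** We give a formula for the smallest expected squared Hellinger error at each switching scale. It requires no regularity of the densities and does not depend on the dimension (Theorem 3.1).

2. **A staircase in the amplitude.** For amplitudes between $h^{-(k-1)/k}$ and $h^{-k/(k+1)}$, the optimal error is asymptotic to $\kappa_kD^2/n$. Here $\kappa_k$ is the least variance of a polynomial of degree at most $k$ in the mask that has mean one and vanishes at the empty mask (Theorem 3.2). We evaluate $\kappa_k$ for all the sampling families of [1].

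3. **Selection of the path.** When $\kappa_k>0$, asymptotically optimal controls move the density along the Fisher–Rao geodesic at constant speed (Corollary 3.3).

4. **A universal bound in total variation.** Under Bernoulli dropout, the $L^1$ rate $\sqrt h$ of [1] cannot be improved for any control that changes the density (Theorem 3.4).

### 1.2 Related work

**Dropout and neural transport.** The closest work is [1], whose model we use. Without dropout, neural continuity equations are approximately controllable in $L^1$ [3] and, under tail conditions, in relative entropy [4]. For feedforward dropout networks, Manita et al. [5] prove universal approximation by averaging many independent copies, and Yao [6] gives upper and lower bounds on the required size. To our knowledge, the error of a dropout flow has not previously been optimized over the control, nor bounded below uniformly over controls.

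**Fisher–Rao geometry.** The isometric action of diffeomorphisms on square roots of densities is classical; see [7], and [8] for density matching. We construct velocity fields by Moser's method [9]. Costs of the form "squared length divided by the number of steps" occur in thermodynamics [10] and in path sampling [11]. The planar geometry behind Theorem 3.1 resembles the steering of a quantum state by repeated measurements [12].

**Commutators and polynomials.** Composite pulses and ensemble control use Lie brackets to produce a polynomial dependence on an unknown parameter [13, 14]. The use of a group commutator as an AND gate comes from Barrington [15]. Our lower bound at limited amplitude follows the idea of the polynomial method [16].

**Metric cotype.** Theorem 3.4 is akin to a metric Markov cotype inequality [17], a property recently established for $\ell_1$ in [18]. Our proof represents $L^1$ by sets and composes with a cubic that is flat at $0$ and $1$. We claim no novelty for this device.

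### 1.3 Roadmap

Section 2 sets up the problem and Section 3 states the results. Section 4 compares sampling laws, and Section 5 discusses limitations. The proofs are in Appendix A.

### 1.4 Notation

We write $[p]=\{1,\dots,p\}$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to real $L^2$, and $H^m$ is the Sobolev space on $\mathbb R^d$. The norm $\|\cdot\|_{C^m}$ is the supremum over $\mathbb R^d$ of all derivatives of order at most $m$. The time-one flow of a field $u$ is $e^u$, and $[u,v]=(\nabla v)u-(\nabla u)v$. We fix a smooth, compactly supported $\chi:\mathbb R^d\to[0,1]$ equal to one on the unit ball $B_1$, and set $\chi_R=\chi(\cdot/R)$.

## 2. Formulation

### 2.1 Full and random models

Fix $d,p\ge1$ and $T>0$. The full model is
$$\dot x_t=F(x_t,\vartheta_t)=\sum_{i\in[p]}f_i(x_t,\vartheta_{i,t}),\qquad x_t\in\mathbb R^d,\tag{FM}$$
where the control $\vartheta$ is measurable and essentially bounded. As in [1], each neuron $f_i$ is continuous, and is globally Lipschitz in $x$, locally uniformly in its parameter. Our lower bounds concern any such architecture. Our upper bounds concern
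$$f_i(x,\theta_i)=\mathbf w_i\tanh(\mathbf a_i\cdot x+b_i),\qquad \theta_i=(\mathbf w_i,\mathbf a_i,b_i)\in\mathbb R^{2d+1}.\tag{NODE}$$

A mask is a random set $S\subseteq[p]$ with $\pi_i=\mathbb P(i\in S)>0$ for all $i$. Put
$$q_0=\mathbb P(S=\varnothing),\qquad \kappa=\frac{q_0}{1-q_0}.$$
Let $h=T/n$ and $t_j=jh$, and let $S_1,\dots,S_n$ be independent copies of $S$. The random model is
$$\dot{\hat x}_t=\sum_{i\in S_j}\pi_i^{-1}f_i(\hat x_t,\vartheta_{i,t}),\qquad t\in[t_{j-1},t_j).\tag{RM}$$
Its flow transports an initial probability density $\rho_{\rm B}$ to a random density $\hat\rho_t$.

### 2.2 Transport objective

Let $\rho_*\ne\rho_{\rm B}$ be a target probability density, and write $\psi_{\rm B}=\sqrt{\rho_{\rm B}}$ and $\psi_*=\sqrt{\rho_*}$. The objective is the expected squared Hellinger error
$$\overline J_h(\vartheta)=\mathbb E\big\|\sqrt{\hat\rho_T}-\psi_*\big\|_2^2 .$$
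The *amplitude* of a control is
$$\mathcal A(\vartheta)=\max_{i\in[p]}\operatorname*{ess\,sup}_{t}\|f_i(\cdot,\vartheta_{i,t})\|_{C^p}\in[0,\infty].$$
For (NODE), let $\overline V_h$ be the infimum of $\overline J_h$ over all controls, and let $\overline V_h(A)$ be the infimum over those with $\mathcal A(\vartheta)\le A$.

The unit vectors $\psi_{\rm B}$ and $\psi_*$ form the angle
$$D=\arccos\int\sqrt{\rho_{\rm B}\rho_*}\,dx\in(0,\pi/2],$$
which is half the Fisher–Rao distance. They are joined by the arc
$$\gamma_s=\frac{\sin(D-s)\,\psi_{\rm B}+\sin s\;\psi_*}{\sin D},\qquad s\in[0,D].\tag{1}$$
The densities $\gamma_s^2$ form the Fisher–Rao geodesic.

#### Standing assumptions

Two further conditions are used only in Section 3.2.

- **(A1)** $\psi_{\rm B},\psi_*\in H^m$ for every $m$.
- **(A2)** Both densities are positive everywhere. For some control $\vartheta^\circ$ of (NODE), the full model transports $\rho_{\rm B}$ to a density that equals $\rho_*$ outside a compact set.

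**Example 1.** Let $\rho_{\rm B}$ be Gaussian. Both conditions hold for every target that the full model (NODE) reaches, including the translates of $\rho_{\rm B}$. They still hold after any smooth, positive, mass-preserving modification of the target on a compact set.

## 3. Main results

### 3.1 Unrestricted controls

By monotonicity, there is a unique pair $\alpha,\beta\ge0$ with
$$n\alpha+\beta=D,\qquad q_0\sin\alpha=(1-q_0)\sin\beta.\tag{2}$$

**Theorem 3.1.** *For every architecture, sampling law, pair of densities, $n\ge1$ and control,*
$$\overline J_h(\vartheta)\ \ge\ 2-2\big(q_0\cos\alpha+(1-q_0)\cos\beta\big)^n\cos\beta.\tag{3}$$
*For (NODE), the optimal value $\overline V_h$ equals the right-hand side.*

For instance, $q_0=1/2$ gives $\overline V_h=2-2\cos^{n+1}\!\big(\frac D{n+1}\big)$. For a fixed sampling law, (2) gives $\alpha=D/n+\mathcal O(n^{-2})$ and $\beta=\kappa\alpha+\mathcal O(n^{-3})$. Hence
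$$\overline V_h=\frac{\kappa D^2}{n}+\mathcal O(n^{-2}).$$
Thus every mask except the empty one can be compensated for, and the remaining error is bounded uniformly over all pairs of densities. Relative entropy dominates the squared Hellinger distance, so (3) also bounds the expected excess log-likelihood loss from below.

### 3.2 Controls of limited amplitude

The controls constructed for Theorem 3.1 have large amplitude. To describe what smaller controls can do, call
$$P(S)=\sum_{I\subseteq[p],\ |I|\le k}c_I\mathbf 1_{\{I\subseteq S\}}$$
a polynomial of degree at most $k$. For $k\in[p]$, define
$$\kappa_k=\min\big\{\operatorname{Var}P(S):\ \deg P\le k,\ P(\varnothing)=0,\ \mathbb EP(S)=1\big\}.\tag{4}$$
Proposition 4.1 shows that $\kappa_1\ge\dots\ge\kappa_p=\kappa$.

**Theorem 3.2.** *Assume (A1) and let $k\in[p]$.*

*(i) For any architecture, let $\vartheta_h$ be a family of controls. If $k<p$, suppose that $\mathcal A(\vartheta_h)=o(h^{-k/(k+1)})$. Then*
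$$\liminf_{h\to0}\,n\,\overline J_h(\vartheta_h)\ge\kappa_kD^2.$$

*(ii) Assume also (A2). For every $\eta>0$ there is $C_\eta<\infty$ such that*
$$\limsup_{h\to0}\,n\,\overline V_h\big(C_\eta h^{-(k-1)/k}\big)\le\kappa_kD^2+\eta.$$

Under (A1) and (A2), the two parts give the staircase
$$\lim_{h\to0}n\,\overline V_h(h^{-\nu})=
\begin{cases}\kappa_kD^2,&\frac{k-1}{k}<\nu<\frac{k}{k+1},\quad 1\le k<p,\\[2pt]
\kappa D^2,&\nu>\frac{p-1}p.\end{cases}\tag{5}$$
For amplitudes that stay bounded as $h\to0$, the infimal constant is $\kappa_1D^2$.

The thresholds have a simple origin. During one interval, a commutator of $k$ neurons of amplitude $A$ moves points by about $(hA)^k$, and it acts only if all $k$ neurons are present. It becomes useful once $(hA)^k$ reaches $h$, the displacement needed per interval.

Optimality also determines the intermediate densities.

**Corollary 3.3.** *In the setting of Theorem 3.2(i), suppose that $\kappa_k>0$ and $n\overline J_h(\vartheta_h)\to\kappa_kD^2$. Then*
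$$\max_{0\le j\le n}\mathbb E\big\|\sqrt{\hat\rho_{t_j}}-\gamma_{Dj/n}\big\|_2^2\longrightarrow0.$$

**Example 2.** Let $\rho_{\rm B}$ be the standard Gaussian and $\rho_*$ its translate by $\ell e_1$. Consider Bernoulli dropout. The obvious control sets every neuron equal to the constant field $\ell e_1/(pT)$, and follows the Wasserstein geodesic. Its terminal shift has variance $\kappa_1\ell^2/n$, so $n\overline J_h\to\kappa_1\ell^2/4$, which is unbounded in $\ell$.

The optimal constant at bounded amplitude is
$$\kappa_1\arccos^2\big(e^{-\ell^2/8}\big)<\kappa_1\pi^2/4.$$
For large $\ell$, the optimal path gradually empties one stationary bump into the other.

### 3.3 Total variation

Combining (3) with $\|\rho-\rho'\|_1\ge\|\sqrt\rho-\sqrt{\rho'}\|_2^2$ gives only an $L^1$ lower bound of order $h$. The true order is $\sqrt h$.

**Theorem 3.4.** *Let $q_0>0$. For every architecture, pair of densities, $n\ge1$ and control,*
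$$\mathbb E\|\hat\rho_T-\rho_*\|_1\ \ge\ \frac{\|\rho_{\rm B}-\rho_*\|_1}{3\big(\sqrt{n/\kappa}+1/\kappa+1/2\big)}.$$

Since $\|\rho-\rho'\|_1\le2\|\sqrt\rho-\sqrt{\rho'}\|_2$, Theorem 3.1 provides an upper bound of the same order for (NODE).

We may also take $\rho_*$ to be the terminal density $\rho_T$ of the full model. Thus, when $q_0>0$, the $\mathcal O(\sqrt h)$ estimate in [1, Corollary 3.6] is sharp for *every* control with $\rho_T\ne\rho_{\rm B}$.

## 4. Design

**Proposition 4.1.** *For every sampling law, $\kappa_1\ge\dots\ge\kappa_p=\kappa$. If $|S|$ is constant, as for uniform fixed-size sampling and partitions into equal blocks, then every $\kappa_k$ vanishes. For Bernoulli dropout with retention probability $q\in(0,1)$,*
$$\frac1{\kappa_k}=\sum_{l=1}^k\binom pl\Big(\frac q{1-q}\Big)^l.$$

For Bernoulli dropout, every step in (5) is therefore a strict decrease. For fixed $k$ and $q$, the constant $\kappa_k$ is of order $p^{-k}$, while $\kappa_p$ is exponentially small in $p$. The table uses the parameters $p=24$ and $\pi_i=1/3$ of [1, Section 5.1].

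| Amplitude $h^{-\nu}$ | Bernoulli | Fixed size or equal partition |
|---|---|---|
| $0<\nu<1/2$ | $1/12$ | $0$ |
| $1/2<\nu<2/3$ | $1/81$ | $0$ |
| $2/3<\nu<3/4$ | $1/334$ | $0$ |
| $\nu>23/24$ | $\approx1/16833$ | $0$ |

*Table 1. The limit of $n\overline V_h(h^{-\nu})/D^2$.*

At a prescribed control, either Bernoulli or fixed-size sampling can have the smaller field variance [1, Section 4.1]. After optimization over the control, fixed-size sampling has error $o(h)$ in each regime of the table, whereas the Bernoulli error remains of order $h$.

## 5. Conclusions and discussion

The leading cost of dropout in density transport is a product of two factors. The densities enter through their Fisher–Rao distance. The sampling law and the amplitude enter through the polynomial problem (4).

### Discussion and limitations

**1. Control class.** As in [1], controls may vary within a switching interval, and our constructions use this freedom heavily. The amplitude bounds the neuron fields but does not confine their parameters to a fixed compact set. For smaller control classes the lower bounds remain valid, but they need not be sharp.

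**2. Objective.** We optimize the accuracy of the random model and place no constraint on the full model driven by the same control. The lower bounds use the invariance of the distance under invertible maps, so they do not extend to Wasserstein losses.

**3. Training.** The results describe optimal values and near-minimizers. They do not show that a training algorithm finds these controls.

### Further directions

We have not determined the limit in (5) at the critical exponents, or the sharp constant in Theorem 3.4. It is also open whether controls that are constant on each switching interval can improve on $\kappa_1$.

## Appendix A. Proofs

### Preliminaries

A bi-Lipschitz homeomorphism $\Psi$ of $\mathbb R^d$ acts on $L^2$ by
$$U_\Psi\psi=(\psi\circ\Psi^{-1})\,|\det\nabla\Psi^{-1}|^{1/2}.$$
This operator is unitary and preserves nonnegativity. Moreover, $U_{\Psi\circ\Psi'}=U_\Psi U_{\Psi'}$ and $U_\Psi\sqrt\rho=\sqrt{\Psi_\#\rho}$.

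Let $\Psi_{j,S}$ be the flow of (RM) over $[t_{j-1},t_j]$ with mask $S$, and let $U_{j,S}$ be its operator. Note that $U_{j,\varnothing}$ is the identity. By independence, the means $m_j=\mathbb E\sqrt{\hat\rho_{t_j}}$ satisfy
$$m_0=\psi_{\rm B},\qquad m_j=\mathbb E\,U_{j,S}m_{j-1},\qquad \overline J_h=2-2\langle m_n,\psi_*\rangle.\tag{6}$$
By (4) and rescaling, every polynomial $Q$ of degree at most $k$ satisfies
$$\kappa_k\big(\mathbb EQ-Q(\varnothing)\big)^2\le\operatorname{Var}Q.\tag{7}$$
Every real function of the mask is a polynomial of degree at most $p$.

For a field $v$, put $L_v\psi=v\cdot\nabla\psi+\frac12(\operatorname{div}v)\psi$. Then $\|L_v\psi\|_{H^{m-1}}\le C\|v\|_{C^m}\|\psi\|_{H^m}$. The continuity equation for $\rho=\psi^2$ reads $\partial_t\psi=-L_v\psi$.

**Lemma A.1.** *(a) If $\|z\|_{C^2}$ is sufficiently small, then*
$$\|U_{\mathrm{Id}+z}\psi-\psi+L_z\psi\|_2\le C\|z\|_{C^2}^2\|\psi\|_{H^2}.$$

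*(b) Let $\partial_t\psi_t=-L_{v_t}\psi_t$, with $\psi_t$ bounded in $H^2$ and $v_t$ bounded in $C^2$. Let $u_t$ be bounded in $C^1$, with average $\bar u$ over $[t,t+s]$. Then, in $L^2$,*
$$sL_{\bar u}\psi_t=\int_t^{t+s}L_{u_r}\psi_r\,dr+\mathcal O(s^2).$$
*In particular, $\psi_{t+s}=\psi_t-sL_{\bar v}\psi_t+\mathcal O(s^2)$.*

*Proof.* Write $(\mathrm{Id}+z)^{-1}=\mathrm{Id}+\tilde z$, where $\|\tilde z+z\|_{C^1}\le C\|z\|_{C^2}^2$. Expand $\psi(x+\tilde z)\det(I+\nabla\tilde z)^{1/2}$ by Taylor's formula with integral remainder. The maps $\mathrm{Id}+r\tilde z$, $r\in[0,1]$, have Jacobians bounded below, so a change of variables gives (a). Part (b) holds because $t\mapsto\psi_t$ is Lipschitz in $H^1$. ∎

### Programming the dependence on the mask

Let $\mathcal C$ be the closure in $C^1_{\rm loc}$ of the convex hull of the $\tanh$ neurons with $C^p$ norm at most one. This set is convex and symmetric, so $|u|_{\mathcal C}=\inf\{a\ge0:u\in a\mathcal C\}$ is a seminorm where it is finite.

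Call a family of smooth functions or fields *$\mathcal D$-bounded* if its members are supported in one ball and it is bounded in every $C^m$. We write $\mathcal O_{\mathcal D}(s)$ for $s$ times a member of such a family.

We use the following standard fact [9]. On smooth functions of integral zero supported in a fixed cube, there is a continuous linear operator $\mathcal B$ with $\operatorname{div}\mathcal Bf=f$ that preserves $\mathcal D$-boundedness. It is obtained by integrating one coordinate at a time.

**Lemma A.2.** *The seminorm $|\cdot|_{\mathcal C}$ is bounded on every $\mathcal D$-bounded family.*

*Proof.* It suffices to treat one scalar component $u$. The Schwartz function $K(s)=\tanh(s+1)-\tanh(s-1)$ has Fourier transform $2\pi\sin\xi/\sinh(\pi\xi/2)$, which does not vanish on $[-2,2]$.

Take a standard even dyadic partition of unity $(\varphi_l)_{l\ge0}$ on $\mathbb R$. Thus $\varphi_l$ is supported in $|r|\le2^{l+1}$, and also in $|r|\ge2^{l-1}$ when $l\ge1$. Fourier inversion in polar coordinates gives
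$$u(x)=\sum_{l\ge0}\int_{\mathbb S^{d-1}}g_{\omega,l}(2^l\omega\cdot x)\,d\omega,\qquad
\hat g_{\omega,l}(\xi)=c_d\,2^{ld}\,\hat u(2^l\xi\omega)\,|\xi|^{d-1}\varphi_l(2^l\xi).$$
Each $g_{\omega,l}$ is real. Its transform is supported in $[-2,2]$ and has $H^1$ norm $\mathcal O(2^{-lN})$ for every $N$, uniformly over the family.

Hence $g_{\omega,l}=K*\mu_{\omega,l}$, where
$$\|\mu_{\omega,l}\|_1\le C\|\hat g_{\omega,l}/\hat K\|_{H^1}=\mathcal O(2^{-lN}).$$
This represents $u$ as an integral of neurons $\tanh(2^l\omega\cdot x+b)$, whose $C^p$ norms are $\mathcal O(2^{lp})$. Taking $N=p+1$ bounds the integral of these norms, and hence $|u|_{\mathcal C}$. ∎

A *word* is a finite list of letters $(i_1,u_1),\dots,(i_N,u_N)$, with $i_l\in[p]$ and smooth fields $u_l$ of finite seminorm. Its *length* is $\sum_l|u_l|_{\mathcal C}$. Under a mask $S$, it acts by the map $\Psi_S$ that applies, in order, the flows $e^{u_l}$ with $i_l\in S$.

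**Lemma A.3.** *For a word of length at most $Ah$, there are piecewise constant controls of (NODE) on an interval of length $h$, of amplitude at most $A$, whose operators converge strongly to $U_{\Psi_S}$ for every $S$.*

*Proof.* Consider a letter $(i,u)$ with $a=|u|_{\mathcal C}$. Approximate $u$ in $C^1_{\rm loc}$ by $a\sum_rc_rg_r$, where the $c_r$ are convex weights and the $g_r$ are neurons of norm at most one. These fields are uniformly bounded in $C^1$. By continuous dependence and the Lie–Trotter formula, products
$$\Big(\prod_re^{ac_rg_r/M}\Big)^M$$
approximate $e^u$ in $C^1_{\rm loc}$, and their inverses approximate $e^{-u}$. The associated operators converge pointwise on continuous compactly supported functions. They are isometries, so they converge strongly.

To realize one factor, give neuron $i$ the field $\pi_iAg_r$ for a time $ac_r/(AM)$, and set the other neurons to zero. The whole letter takes time $a/A$. It acts as the above product if $i\in S$ and as the identity otherwise. Concatenate the letters, and set all neurons to zero for the remaining time. ∎

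For fixed $h$, the objective depends on finitely many products of these isometries. We may therefore use words in place of controls when proving upper bounds.

**Lemma A.4.** *Let $P$ have degree at most $k$, with $P(\varnothing)=0$. For $u$ in a $\mathcal D$-bounded family and $s\in(0,1]$, there is a word of length $\mathcal O(s^{1/k})$ such that*
$$\Psi_S=\mathrm{Id}+sP(S)u+\mathcal O_{\mathcal D}(s^{1+1/k})\qquad\text{for every }S\subseteq[p].$$

*Proof.* Choose $R$ so that $\chi_R=1$ near the supports of the family. Put $X=\chi_Re_1$, $Y=\chi_Rx_1e_1$ and $z=u-\frac12(u\cdot e_1)e_1$. Then
$$[X,x_1z]+[Y,-z]=z+(z\cdot e_1)e_1=u.$$
By iteration, for each $\ell\ge1$ the field $u$ is a sum of $2^{\ell-1}$ brackets
$$Z=[Z_1,[Z_2,\dots,[Z_{\ell-1},Z_\ell]\dots]]$$
whose entries lie in a $\mathcal D$-bounded family.

For one such bracket, define
$$G_\ell=e^{\tau_\ell Z_\ell},\qquad G_l=G_{l+1}^{-1}\circ e^{-\tau_lZ_l}\circ G_{l+1}\circ e^{\tau_lZ_l}\quad(l<\ell).$$
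The map $G_1$ is smooth in $\tau$ and equals the identity whenever some $\tau_l$ vanishes. Also,
$$\partial_{\tau_l}G_l\big|_{\tau_l=0}=Z_l-(\nabla G_{l+1})^{-1}(Z_l\circ G_{l+1}).$$
Downward induction on $l$ therefore gives $\partial_{\tau_1}\cdots\partial_{\tau_\ell}G_1|_{\tau=0}=Z$. Integrating this mixed derivative over $\prod_l[0,\tau_l]$, we get
$$G_1=\mathrm{Id}+\tau_1\cdots\tau_\ell\big(Z+\mathcal O_{\mathcal D}(|\tau|)\big).$$

Given $I=\{i_1,\dots,i_\ell\}$, take every $\tau_l=s^{1/\ell}$ and assign each flow $e^{\pm\tau_lZ_l}$ to neuron $i_l$. Masking that neuron amounts to setting $\tau_l=0$. The resulting word thus acts as
$$\mathrm{Id}+\mathbf 1_{\{I\subseteq S\}}\big(sZ+\mathcal O_{\mathcal D}(s^{1+1/\ell})\big).$$
Its length is $\mathcal O(s^{1/\ell})$ by Lemma A.2.

Apply this construction to the brackets of $c_Iu$, for each monomial of $P$, and concatenate. Under composition, displacements of size $\mathcal O_{\mathcal D}(s)$ add up to an error $\mathcal O_{\mathcal D}(s^2)$. Since $1\le\ell\le k$, the claim follows. ∎

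### Proofs of Section 3.1

*Proof of Theorem 3.1.* **Lower bound.** On the interval of $a\in[0,\pi/2]$ where $\kappa\sin a\le1$, define
$$b(a)=\arcsin(\kappa\sin a),\qquad G(a)=q_0\cos a+(1-q_0)\cos b(a).$$
Differentiation gives $(\log G)'=-\tan b$, so $\log G$ is concave. The function $\log\cos$ is also concave, and $b(\alpha)=\beta<\pi/2$. Their tangent lines at $\alpha$ and $\beta$ give
$$G(a)\le G(\alpha)e^{-(a-\alpha)\tan\beta},\qquad \cos a'\le\cos\beta\;e^{-(a'-\beta)\tan\beta}\tag{8}$$
for $a$ in the above interval and $a'\in[0,\pi/2]$.

Each $m_j$ is nonnegative and nonzero. Let $\alpha_j\in[0,\pi/2]$ be the angle between $m_{j-1}$ and $m_j$, and let $\lambda_j=\|m_j\|_2/\|m_{j-1}\|_2$. Separating the empty mask in (6) gives
$$\|m_j-q_0m_{j-1}\|_2\le(1-q_0)\|m_{j-1}\|_2.$$
Equivalently,
$$(\lambda_j-q_0\cos\alpha_j)^2\le(1-q_0)^2-q_0^2\sin^2\alpha_j.$$
Hence $\kappa\sin\alpha_j\le1$ and $\lambda_j\le G(\alpha_j)$.

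Let $\alpha_{n+1}$ be the angle between $m_n$ and $\psi_*$. The triangle inequality on the unit sphere gives $\sum_{j\le n+1}\alpha_j\ge D=n\alpha+\beta$. By (8),
$$\langle m_n,\psi_*\rangle\le\cos\alpha_{n+1}\prod_{j=1}^nG(\alpha_j)\le G(\alpha)^n\cos\beta.$$
Together with (6), this proves (3).

**Upper bound.** We first prove the following claim. For nonnegative unit vectors $\psi,\psi'$ and $\eta>0$, some word satisfies
$$\|U_{\Psi_S}\psi-\psi'\|_2\le\eta\qquad\text{for all }S\neq\varnothing.\tag{9}$$

The operators are isometries, so we may perturb $\psi$ and $\psi'$ slightly. Approximate their squares in $L^1$ by smooth compactly supported densities, and mix both with the same small multiple of a Gaussian. We may thus assume that $\rho^0=\psi^2$ and $\rho^1=\psi'^2$ are smooth, positive, and equal to that multiple outside a compact set.

For $t\in[0,1]$, set $\rho^t=(1-t)\rho^0+t\rho^1$ and $u_t=-\mathcal B(\rho^1-\rho^0)/\rho^t$. This pair solves the continuity equation. The family $(u_t)$ is $\mathcal D$-bounded, and $\sqrt{\rho^t}$ is bounded in $H^2$.

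Divide $[0,1]$ into $M$ equal parts. On the $l$-th part, apply Lemma A.4 to the average of $u_t$, with $s=1/M$, $k=p$ and $P(S)=\mathbf 1_{\{S\ne\varnothing\}}$. By Lemma A.1, under every nonempty mask the resulting word sends $\sqrt{\rho^{(l-1)/M}}$ to $\sqrt{\rho^{l/M}}$ with error $\mathcal O(M^{-1-1/p})$. The concatenation of these $M$ words has error $\mathcal O(M^{-1/p})$, which proves (9).

On the $j$-th switching interval, use (9) with $\psi=\gamma_{(j-1)\alpha}$ and $\psi'=\gamma_{j\alpha+\beta}$. Both are nonnegative, because $j\alpha+\beta\le D$. The identity $\gamma_{s+a}=\gamma_s\cos a+\gamma_s'\sin a$ and (2) give
$$q_0\gamma_{(j-1)\alpha}+(1-q_0)\gamma_{j\alpha+\beta}=G(\alpha)\gamma_{j\alpha}.$$
Since $\mathbb EU_{j,S}$ is a contraction, induction yields $\|m_j-G(\alpha)^j\gamma_{j\alpha}\|_2\le j\eta$. Finally, $\langle\gamma_{n\alpha},\psi_*\rangle=\cos\beta$. Apply Lemma A.3 and let $\eta\to0$. ∎

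### Proofs of Section 3.2

*Proof of Theorem 3.2(i).* We may assume that $\kappa_k>0$ and, after passing to a subsequence, that $n\overline J_h$ is bounded. Put
$$\Delta_j=U_{j,S}m_{j-1}-m_j,\qquad \sigma_j^2=\mathbb E\|\Delta_j\|_2^2=\|m_{j-1}\|_2^2-\|m_j\|_2^2.$$
Then
$$\sum_j\sigma_j^2=1-\|m_n\|_2^2\le\overline J_h.\tag{10}$$
Fix $\phi\in\{\psi_{\rm B},\psi_*\}$, and define $a_j=\langle m_j,\phi\rangle$ and $X_j(S)=\langle U_{j,S}m_{j-1},\phi\rangle$.

**Polynomial approximation.** Suppose that $k<p$. We have no uniform regularity for $m_{j-1}$, so we place all derivatives on $\phi$. Let $U_t$ be the operator of the flow from $t_{j-1}$ to $t$ under the mask $S$. For $m\in L^2$ and $\phi'\in H^1$,
$$\langle U_tm,\phi'\rangle=\langle m,\phi'\rangle+\sum_i\frac{\mathbf 1_{\{i\in S\}}}{\pi_i}\int_{t_{j-1}}^t\big\langle U_rm,L_{f_i(\cdot,\vartheta_{i,r})}\phi'\big\rangle\,dr.$$
Apply this identity $k+1$ times, which uses at most $k+1\le p$ derivatives of the neurons. We obtain
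$$X_j=Q_j+\mathcal O(\epsilon),\qquad \epsilon=\big(h\mathcal A(\vartheta_h)\big)^{k+1},$$
where $\deg Q_j\le k$ and $Q_j(\varnothing)=a_{j-1}$. By hypothesis, $n\epsilon\to0$. If $k=p$, the same holds with $Q_j=X_j$ and $\epsilon=0$. Since $\mathbb EX_j=a_j$, inequality (7) gives
$$\sqrt{\kappa_k}\,|a_j-a_{j-1}|\le(\operatorname{Var}X_j)^{1/2}+C\epsilon.$$

**Conservation of the norm.** From $\|m_j+\Delta_j\|_2=\|m_{j-1}\|_2$ we get $2\langle\Delta_j,m_j\rangle=\sigma_j^2-\|\Delta_j\|_2^2$. There are finitely many masks, so $|\langle\Delta_j,m_j\rangle|\le C\sigma_j^2$ almost surely. Moreover,
$$X_j-a_j=\langle\Delta_j,\phi-a_jm_j\rangle+a_j\langle\Delta_j,m_j\rangle,\qquad \|\phi-a_jm_j\|_2^2\le1-a_j^2.$$
Consequently,
$$\sqrt{\kappa_k}\,|a_j-a_{j-1}|\le\sigma_j\sqrt{1-a_j^2}+C(\sigma_j^2+\epsilon).\tag{11}$$

**Summation.** For $\lambda\in(0,1)$, the function $\Theta(a)=\arccos(\lambda a)$ is smooth on $[-1,1]$ and satisfies $|\Theta'(a)|\sqrt{1-a^2}\le1$. Taylor's formula at $a_j$ and (11) give
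$$\sqrt{\kappa_k}\,|\Theta(a_j)-\Theta(a_{j-1})|\le\sigma_j+C_\lambda(\sigma_j^2+\epsilon).$$
By (10), the error terms sum to $o(1)$. Let $h\to0$ and then $\lambda\to1$. We conclude that, uniformly in $0\le l\le l'\le n$,
$$\sqrt{\kappa_k}\,\big|\arccos\langle m_{l'},\phi\rangle-\arccos\langle m_l,\phi\rangle\big|\le\sum_{l<j\le l'}\sigma_j+o(1).\tag{12}$$
Take $\phi=\psi_*$, $l=0$ and $l'=n$. Since $\langle m_n,\psi_*\rangle\to1$, Cauchy–Schwarz and (10) yield
$$\sqrt{\kappa_k}\,D-o(1)\le\sum_j\sigma_j\le(n\overline J_h)^{1/2}.\tag{13}$$
This proves the claim. ∎

*Proof of Corollary 3.3.* By (10) and (13),
$$n\sum_j\Big(\sigma_j-\frac{\sqrt{\kappa_k}D}n\Big)^2\le n\overline J_h-2\sqrt{\kappa_k}D\sum_j\sigma_j+\kappa_kD^2=o(1).$$
Hence $\sum_j|\sigma_j-\sqrt{\kappa_k}D/n|\to0$.

Put $s=Dl/n$. Apply (12) with $\phi=\psi_{\rm B}$ between the indices $0$ and $l$, and with $\phi=\psi_*$ between $l$ and $n$. Uniformly in $l$, this gives
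$$\langle m_l,\psi_{\rm B}\rangle\ge\cos s-o(1),\qquad\langle m_l,\psi_*\rangle\ge\cos(D-s)-o(1).$$
By (1) and the addition formula for the sine, $\langle m_l,\gamma_s\rangle\ge1-o(1)$. The expected squared distance to $\gamma_s$ equals $2-2\langle m_l,\gamma_s\rangle$. ∎

For the upper bound we need a nearly geodesic path with a regular velocity field. Write $F_t^\circ=F(\cdot,\vartheta_t^\circ)$.

**Lemma A.5.** *Assume (A1) and (A2), and let $\eta>0$. There is a solution of $\partial_t\psi_t=-L_{v_t}\psi_t$, bounded in $H^2$, with $\psi_0=\psi_{\rm B}$ and $\psi_T=\psi_*$. Its field splits as $v=v^{\rm in}+v^{\rm out}$, where the families $(v_t^{\rm in})$ and $(v_t^{\rm out}-F_t^\circ)$ are $\mathcal D$-bounded, and*
$$T\int_0^T\|L_{v_t}\psi_t\|_2^2\,dt\le D^2+\eta,\qquad T\int_0^T\|L_{v^{\rm out}_t}\psi_t\|_2^2\,dt\le\eta.$$

*Proof.* Let $\rho_t^\circ$ be the density of the full model under $\vartheta^\circ$. The field $F^\circ_t$ is bounded in every $C^m$. Hence $\sqrt{\rho_t^\circ}$ is positive, and both it and its time derivative are bounded in every $H^m$.

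Let $g_t=\gamma_{Dt/T}^2$, and fix $\zeta\in C_c^\infty(B_1)$ of integral one. Define
$$\rho_t=\chi_Rg_t+(1-\chi_R)\rho_t^\circ-c_R(t)\zeta,\qquad c_R(t)=\int(1-\chi_R)(\rho_t^\circ-g_t)\,dx.$$
Each $\rho_t$ has mass one. For large $R$, (A2) gives $\rho_0=\rho_{\rm B}$ and $\rho_T=\rho_*$.

Both $\partial_tg$ and $\partial_t\rho^\circ$ are bounded in $L^1$. By dominated convergence, $\dot c_R\to0$ in $L^2(0,T)$, and so $c_R\to0$ uniformly. In particular, $\rho_t>0$ for large $R$.

Outside $B_1$, convexity of $(r,y)\mapsto y^2/r$ gives
$$\frac{(\partial_t\rho)^2}\rho\le\chi_R\frac{(\partial_tg)^2}g+(1-\chi_R)\frac{(\partial_t\rho^\circ)^2}{\rho^\circ}.$$
On $B_1$ we have $\rho=g-c_R\zeta$, with $g$ bounded below. Therefore $\psi_t=\sqrt{\rho_t}$ satisfies
$$\limsup_{R\to\infty}\int_0^T\|\partial_t\psi_t\|_2^2\,dt\le\frac14\iint\frac{(\partial_tg)^2}g=\frac{D^2}T.$$

Fix a sufficiently large $R$ and set
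$$v=\frac{\rho^\circ F^\circ-\mathcal B\,\partial_t(\rho-\rho^\circ)}\rho.$$
Then $\partial_t\rho+\operatorname{div}(\rho v)=0$, the family $(v_t-F_t^\circ)$ is $\mathcal D$-bounded, and $\psi_t$ is bounded in $H^2$.

Finally, put $v^{\rm in}=\chi_{R'}v$ and $v^{\rm out}=(1-\chi_{R'})v$. As $R'\to\infty$,
$$L_{v^{\rm out}}\psi=(1-\chi_{R'})L_v\psi-\tfrac12(\nabla\chi_{R'}\cdot v)\psi\longrightarrow0$$
in $L^2((0,T)\times\mathbb R^d)$. ∎

*Proof of Theorem 3.2(ii).* Fix a path from Lemma A.5. The constants implicit below may depend on this path, but not on $h$ or $j$. Let $P$ attain the minimum in (4), and put $\xi(S)=\mathbf 1_{\{1\in S\}}/\pi_1$. A bar and a subscript $j$ denote the average over $[t_{j-1},t_j]$.

**The word on one interval.** Lemma A.4 gives a word acting as
$$\mathrm{Id}+hP(S)\bar v_j^{\rm in}+r_{j,S},\qquad r_{j,S}=\mathcal O_{\mathcal D}(h^{1+1/k}).$$
Append the letter
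$$\big(1,\ \pi_1^{-1}(h\bar v_j^{\rm out}-\mathbb Er_{j,S})\big).$$
It moves the tails and removes the mean of the remainder. Its length is $\mathcal O(h)$, by Lemma A.2 and the bound $|\bar F_j^\circ|_{\mathcal C}\le p\,\mathcal A(\vartheta^\circ)$. The total length is thus at most $C_\eta h^{1/k}$, so Lemma A.3 applies with $A=C_\eta h^{-(k-1)/k}$.

The complete word acts as $\mathrm{Id}+z_{j,S}$. Since $\mathbb EP=\mathbb E\xi=1$, we have in $C^2$
$$z_{j,S}=hP\,\bar v_j+h(\xi-P)\bar v_j^{\rm out}+\mathcal O(h^{1+1/k}),\qquad\mathbb Ez_{j,S}=h\bar v_j+\mathcal O(h^2).$$
Let $U_j$ be its operator under the mask $S_j$, and put $\delta_j=(U_j-\mathbb EU_j)\psi_{t_{j-1}}$. Lemma A.1 gives, in $L^2$,
$$U_j\psi_{t_{j-1}}-\psi_{t_j}=\delta_j+\mathcal O(h^2),\tag{14}$$
$$\delta_j=-(P-1)\int_{t_{j-1}}^{t_j}L_{v_t}\psi_t\,dt-(\xi-P)\int_{t_{j-1}}^{t_j}L_{v_t^{\rm out}}\psi_t\,dt+\mathcal O(h^{1+1/k}).\tag{15}$$

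**Summation.** Telescoping (14), we find
$$\sqrt{\hat\rho_T}-\psi_*=\sum_jU_n\cdots U_{j+1}\delta_j+\mathcal O(h).$$
The $j$-th summand has mean zero given $S_{j+1},\dots,S_n$, and all later summands depend only on these masks. The summands are therefore orthogonal in expectation, and
$$\overline J_h^{1/2}\le\Big(\sum_j\mathbb E\|\delta_j\|_2^2\Big)^{1/2}+\mathcal O(h).$$
Insert (15), and use Minkowski's inequality, Cauchy–Schwarz in time and Lemma A.5. This yields
$$(n\overline J_h)^{1/2}\le\sqrt{\kappa_k(D^2+\eta)}+\sqrt{\eta\,\mathbb E(\xi-P)^2}+\mathcal O(h^{1/k}+h^{1/2}).$$
Neither $P$ nor $\xi$ depends on $\eta$. Letting $h\to0$ and renaming $\eta$ completes the proof. ∎

### Proofs of Section 3.3

*Proof of Theorem 3.4.* For a bi-Lipschitz homeomorphism $\Psi$, the map
$$\widetilde\Psi(x,y)=\big(\Psi(x),\,y/|\det\nabla\Psi(x)|\big)$$
preserves Lebesgue measure on $\mathbb R^d\times(0,\infty)$. It sends the subgraph of $\rho$ to the subgraph of $\Psi_\#\rho$. On this space, define
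$$u_j(x,y)=\mathbb P\big(\hat\rho_{t_j}(x)>y\big),\qquad u_*(x,y)=\mathbf 1_{\{\rho_*(x)>y\}}.$$
Then $\int u_j=1$ and $u_j=\mathbb E[u_{j-1}\circ\widetilde\Psi_{j,S}^{-1}]$. Since $u_*$ takes only the values $0$ and $1$,
$$\delta:=\mathbb E\|\hat\rho_T-\rho_*\|_1=\|u_n-u_*\|_1.$$

Let $E_j=\int u_j(1-u_j)=1-\|u_j\|_2^2$. Apply (7) pointwise with $k=p$, using $\kappa_p=\kappa$. This gives
$$E_j-E_{j-1}=\mathbb E\big\|u_{j-1}\circ\widetilde\Psi_{j,S}^{-1}-u_j\big\|_2^2\ge\kappa\|u_j-u_{j-1}\|_2^2.$$
Thus $0=E_0\le E_j\le E_n\le\delta$, and
$$\sum_j\|u_j-u_{j-1}\|_2^2\le\frac\delta\kappa,\qquad\|u_j(1-u_j)\|_2^2\le\frac\delta4.$$

Let $\varphi(u)=3u^2-2u^3$. It fixes $0$ and $1$, and on $[0,1]$ it satisfies $\varphi'(u)=6u(1-u)\le\frac32$ and $|\varphi''|\le6$. By Taylor's formula and Cauchy–Schwarz,
$$\sum_j\|\varphi(u_j)-\varphi(u_{j-1})\|_1\le\sum_j\Big(3\sqrt\delta\,\|u_j-u_{j-1}\|_2+3\|u_j-u_{j-1}\|_2^2\Big)\le3\delta\Big(\sqrt{\frac n\kappa}+\frac1\kappa\Big).$$
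Finally, $\|\varphi(u_n)-u_*\|_1\le\frac32\delta$ and $\|\varphi(u_0)-u_*\|_1=\|\rho_{\rm B}-\rho_*\|_1$. The triangle inequality gives the result. ∎

### Proofs of Section 4

*Proof of Proposition 4.1.* The feasible sets in (4) increase with $k$, which gives monotonicity. For feasible $P$, Cauchy–Schwarz gives $1\le(1-q_0)\mathbb EP^2$, so $\operatorname{Var}P\ge\kappa$. Equality holds for $P=\mathbf 1_{\{S\ne\varnothing\}}/(1-q_0)$, and hence $\kappa_p=\kappa$.

If $|S|=r$ almost surely, then $P=|S|/r$ is feasible for $k=1$ and has variance zero.

For Bernoulli dropout, the functions
$$W_I(S)=\prod_{i\in I}\frac{\mathbf 1_{\{i\in S\}}-q}{\sqrt{q(1-q)}},\qquad |I|\le k,$$
form an orthonormal basis of the polynomials of degree at most $k$. Write $P=1+\sum_{1\le|I|\le k}c_IW_I$. We must minimize $\sum_Ic_I^2$ subject to $\sum_Ic_IW_I(\varnothing)=-1$. The minimum is $1/\sum_IW_I(\varnothing)^2$, and $W_I(\varnothing)^2=(q/(1-q))^{|I|}$. ∎
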